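# Weak Modes Set the Worst-Case Number of Interventions for Interventional State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbing a neural circuit can reveal latent dynamics that passive recordings cannot. For interventional state space models (iSSMs) with $D$ latents, existing theory gives identifiability from $\lceil\log_2D\rceil$ stimulation channels, provided the dynamics have full rank. Here we determine the worst-case cost of dropping this proviso. Consider dynamics of corank at most $c$ in which every latent receives recurrent input, observed through an injective piecewise affine emission and a known, complete noise model. A design identifies all such models exactly when its binary target signatures are distinct and any $c+1$ of them span a $c$-dimensional flat containing no other vertex of the cube. The known pair condition therefore survives at $c=1$ and fails at $c=2$. For $c\ge2$, the least number of channels is $\Theta(c\log D/\log c)$.

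The same threshold governs finite samples for stable linear dynamics with isotropic noise. Below it, adaptive experiments with bounded inputs need $\Omega(1/(D\gamma^2))$ transitions in the worst case, where $\gamma$ is the $c$-th smallest singular value. This can be exponential in $D$ for identifiable models. A constant factor above it, a random design removes all dependence on the $c$ smallest singular values, given a noiseless linear emission and a lower bound on each latent's recurrent input.

## 1. Introduction

Stimulation disconnects part of a circuit from its recurrent input. Comparing stimulated and resting activity then shows which directions of the neural state can be disconnected separately. Nejatbakhsh & Wang (2025) formalized this idea with the iSSM. Their identifiability result requires each pair of latents to be split by some intervention, which $\lceil\log_2D\rceil$ channels can achieve. Tolle et al. (2026) reached the same conclusion for nonlinear dynamics.

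Both results require full-rank dynamics, and neither says how much data is needed when the rank is nearly deficient. This situation arises naturally. A mode that dies out within one time bin produces a singular value near zero, as do two latents with almost the same recurrent input. Such *weak modes* let recurrent inputs cancel, so that a mixture of latents looks disconnected when it is not.

We ask how many weak modes a stimulation design can tolerate. Since the design is chosen before the dynamics are known, we require it to work for a whole class of models. Under the assumptions in section 3.3, we obtain three answers.

1. We give a necessary and sufficient replacement for the pair condition at every corank $c$, covering linear and nonlinear dynamics (Theorem 3.4).
2. We determine the least number of channels up to an absolute constant factor, for all $D$ and $c$ (Theorem 3.6).
3. For linear models, we prove lower and upper sample bounds showing that this many channels are also the price of ignoring $c$ small but nonzero singular values (Theorems 3.7 and 3.8).

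## 2. Related Work

**Interventional state space models** Corollary 3.6 of Nejatbakhsh & Wang (2025) combines the unordered pairs condition of Hyttinen et al. (2013) with a faithfulness assumption. Faithfulness forces the dynamics matrix $A$ to be invertible, because $v^\top A=0$ makes $v^\top x_{t+1}$ independent of $x_t$. Tolle et al. (2026) replace faithfulness by invertibility of the Jacobian at one point. These are the closest results to ours, and both concern corank zero. We use their strategy of first identifying the latents up to an affine map.

**Counting interventions** Logarithmic designs are known for observed variables (Eberhardt et al., 2005) and for temporal causal representations (Lippe et al., 2023). Lee et al. (2026) give finite-sample recovery from logarithmically many environments in a static linear model. Theorem 3.7 shows that a comparable guarantee for iSSMs must depend on the weak end of the spectrum.

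**Geometry of the cube** The rate $p\log D/\log p$ comes from coin weighing (Erdős & Rényi, 1963). Bshouty & Mazzawi (2009) showed that it is the optimal number of rows of a binary matrix with $D$ columns, any $p$ of which are independent over the reals. We use the counting argument from this literature. Our designs must also avoid extra cube vertices, a question Odlyzko (1988) studied for a single random set of vertices. We need avoidance for all small subsets at once, with a polynomial margin. To obtain it, we combine nets with the Littlewood–Offord inequality, in the manner of Rudelson & Vershynin (2008).

## 3. Methods

### 3.1. Interventional state space models and their designs

**Notation** There are $D\ge3$ latents and $K\ge1$ channels. The model is

$$x_{t+1}=1\{Bu_t=0\}\otimes g(x_t)+Bu_t+\epsilon_t,\qquad y_t\sim P(\,\cdot\mid f(x_t)),$$

where $\otimes$ is the entrywise product, $g$ is continuous, and $B\in\mathbb R^{D\times K}$ has columns $b_k$. The initial state is a nondegenerate Gaussian, and the $\epsilon_t$ are independent $\mathcal N(0,Q)$ with $Q\succ0$. The model is *linear* if $g(x)=Ax$. We write $a_j^\top$ for the rows of $A$.

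At each step, an experiment either rests or drives one channel at a chosen amplitude, so that $u_t\in\mathbb Re_k$ for some $k$. A fixed pattern involving several electrodes counts as one channel. Joint stimulations of several channels are the unseen interventions that we wish to predict.

The *design* is the matrix $S=1\{B\neq0\}$. Its $j$-th row $s_j\in\{0,1\}^K$ is the *signature* of latent $j$. We put

$$S_k=\operatorname{diag}(s_{1k},\dots,s_{Dk}),\qquad P_k=I-S_k,\qquad P_0=I.$$

Unmarked norms are Euclidean or operator norms, and $C$ denotes absolute constants.

### 3.2. Inference

Our upper bound uses the following estimator for linear models observed as $y_t=Fx_t$. Collect equally many one-step trials at rest and under each channel, using a fixed nonzero amplitude per channel. Let $\hat H_k$ be the slope in the least-squares regression of $y_1$ on $y_0$, with intercept, in condition $k\in\{0,\dots,K\}$. Let $\hat\Sigma$ be the empirical second moment of $y_0$, and write $\|q\|_{\hat\Sigma}^2=q^\top\hat\Sigma q$.

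Give each vertex $\sigma\in\{0,1\}^K$ the score

$$\min_{q\ne0}\ \frac{\Big(\sum_{k=1}^K\big\|(\hat H_k-(1-\sigma_k)\hat H_0)^\top q\big\|_{\hat\Sigma}^2\Big)^{1/2}}{\|q\|_{\hat\Sigma}}.\tag{1}$$

Return the $D$ lowest-scoring vertices as signatures, and their minimizers as latents $q^\top y$. The estimator knows none of $A,B,S,F$.

### 3.3. Theoretical results: The limits of iSSM identifiability

We first characterize the designs that give identifiability, then count their channels, and finally turn to finite samples. For the first two steps we adopt the observation model of Nejatbakhsh & Wang (2025).

**Assumption 3.1** (Observations). The emission $f$ is continuous, injective and piecewise affine with finitely many polyhedral pieces. The kernel $P$ is known and complete, in the sense that the law of $(y_0,y_1)$ determines the law of $(f(x_0),f(x_1))$.

A *competitor* is any iSSM with $D$ latents that satisfies Assumption 3.1 and gives the same observation law in every experiment. Its design and dynamics are unrestricted. A model is *identifiable* if every competitor satisfies $f(x)=\hat f(Mx+d)$ for a scaled permutation matrix $M$ and a vector $d$.

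**Definition 3.2** (Corank). The corank of $g$ is the dimension of $N(g)=\{v:v^\top g\text{ is constant}\}$. Let $\mathcal G_c$ be the class of iSSMs that satisfy Assumption 3.1, have corank at most $c$, and have no constant coordinate of $g$.

For linear models, the conditions on $g$ say that $\operatorname{rank}A\ge D-c$ and that $A$ has no zero row.

**Definition 3.3** ($c$-separation). A design is *$c$-separating* if its signatures are distinct and, for every $\sigma\in\{0,1\}^K$, any $c+1$ or fewer of the nonzero vectors $s_j-\sigma$ are linearly independent.

Equivalently, the signatures are distinct, and any $c+1$ or fewer are affinely independent with no other cube vertex in their affine hull. To see this, divide the relations $\sum_j\lambda_j(s_j-\sigma)=0$ according to whether $\sum_j\lambda_j$ vanishes. The case $c=0$ is the unordered pairs condition.

**Theorem 3.4** (Exact condition). *Let $0\le c\le D-1$. Every model in $\mathcal G_c$ with design $S$ is identifiable if and only if $S$ is $c$-separating. In that case, the response to every joint stimulation is also determined. Otherwise, identifiability already fails for a linear model.*

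The proof is in Appendix A. Its key observation is that every latent of a competitor is a joint eigenvector of the masks $S_k$ modulo $N(g)$, with eigenvalues forming a cube vertex. A spurious latent thus yields a linear relation among the vectors $s_j-\sigma$.

Let $K^*(D,c)$ be the least number of channels in a design that identifies all of $\mathcal G_c$.

**Corollary 3.5** (Where the pair condition stops). *The unordered pairs condition suffices for $c\le1$, so $K^*(D,0)=K^*(D,1)=\lceil\log_2D\rceil$. For $c=2$, the signatures must in addition form no right angle, and this is sufficient. Consequently,*

$$2\log_2D-3\le K^*(D,2)\le4.82\log_2D+O(1).$$

For the remaining results, fix $1\le c\le D-1$ and put

$$p=c+1,\qquad \kappa=\frac{p\ln D}{\ln p}.$$

**Theorem 3.6** (Number of channels). *We have $\kappa/8<K^*(D,c)\le\lceil200\kappa\rceil$. More precisely:*

*(a) If $K\ge200\kappa$, a uniformly random design is $c$-separating with probability at least $0.99$.*

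*(b) If $K\le\kappa/8$, then every $B\in\mathbb R^{D\times K}$ is the input matrix of a non-identifiable linear model in $\mathcal G_c$.*

Part (a) is proved in Appendix B and part (b) in Appendix C. We next show that the threshold does not depend on exact singularity.

Given $\tfrac12=\gamma_1\ge\dots\ge\gamma_D\ge0$, let $\mathcal L(\gamma)$ be the class of linear iSSMs in which $Q=I$, $x_0\sim\mathcal N(0,I)$, the singular values of $A$ are the $\gamma_i$, and all $\|a_j\|\ge1/(2D)$. An *adaptive experiment* chooses its inputs, and when to start new trials, from past observations, subject to $\|Bu_t\|^2\le D$.

**Theorem 3.7** (Sample lower bound). *Let $K\le\kappa/8$. For every design $S$, spectrum $\gamma$, emission $f$ and observation kernel, there are two models in $\mathcal L(\gamma)$ with the following properties.*

*(a) They share an input matrix $B$ with design $S$. Their other parameters are $(A,f)$ and $(MAM,f\circ M)$, where $M$ is an orthogonal reflection with a row at least $30^\circ$ from every coordinate axis.*

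*(b) Any adaptive experiment of $n$ transitions that distinguishes them with both error probabilities at most $1/4$ has*

$$n\ge\frac1{128\,D\,\gamma_{D-c+1}^2}.$$

*(c) If the signatures are distinct, their transition matrices under some joint stimulation differ by at least $1/(2D^2)$ in norm, when both are written in the first model's coordinates.*

An estimator that recovers all latents to within less than $15^\circ$ distinguishes the two models. Hence (b) also bounds the cost of estimation, even when $B$, $Q$ and the singular values are known. The proof is in Appendix C.

**Theorem 3.8** (Sample upper bound). *Let $K\ge200\kappa$. With probability at least $0.99$, a uniformly random design has the following property. Take any model in $\mathcal L(\gamma)$ with that design and with $\gamma_{D-c}>0$, observed as $y_t=Fx_t$ with $F$ invertible. For $0<\delta<1$, suppose the estimator of section 3.2 receives*

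$$n\ge\frac{C\,K^4D^{15}}{\delta^2\,\gamma_{D-c}^2}$$

*transitions. Then, with probability at least $0.9$, it returns the exact signatures and every latent to within angle $\arcsin\delta$, measured in the true latent coordinates.*

The proof is in Appendix D. The two bounds involve adjacent singular values. Order $\kappa$ channels are therefore necessary and sufficient for a sample guarantee that is independent of the $c$ weakest modes.

*Remark 3.9* (one circuit against all designs). The hard matrix $A$ may depend on the design. However, the conclusions of Theorem 3.7 also hold whenever $2K+2\le p$, and then a single $A$ defeats every design. In this circuit, $p$ latents receive the same recurrent input up to the $c$ weakest modes.

## 4. Results

### 4.1. A spurious latent in a three-latent circuit

Let three latents share the recurrent input $a^\top x\neq0$, so that the corank is two. Let channels 1 and 2 target latents 1 and 2 with unit gain. The signatures $10$, $01$ and $00$ satisfy the pair condition, but form a right angle whose missing corner is $11$.

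Consider $z=x_1+x_2-x_3$. Under channel 1, the recurrent inputs of $x_2$ and $x_3$ cancel in $z$. Under channel 2, those of $x_1$ and $x_3$ cancel. Thus $z$ behaves exactly like a latent with signature $11$, and the iSSM with latents $(x_1,x_2,z)$ is a competitor.

Now drive both channels with positive amplitudes. The competitor predicts that the next state is independent of the current one. In the true circuit, $x_3$ still receives $a^\top x$.

### 4.2. Identifiable circuits that need exponentially many samples

Take $D-c$ singular values equal to $1/2$ and the other $c$ equal to $2^{-D}$, with an unknown invertible linear emission and no observation noise. Every model in $\mathcal L(\gamma)$ then has invertible dynamics. Our theorems give the following picture.

| Channels | Outcome for this class |
|---|---|
| $\lceil\log_2D\rceil$, distinct signatures | Every model is identifiable |
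| At most $\kappa/8$, any design | Recovery needs at least $4^D/(128D)$ transitions in the worst case |
| $\lceil200\kappa\rceil$, random design | Polynomially many transitions suffice |

For $c=\lfloor\sqrt D\rfloor$, identifiability takes $\Theta(\log D)$ channels, whereas recovery from polynomially many samples takes $\Theta(\sqrt D)$.

## 5. Discussion

**Summary** The pair condition for iSSMs extends by exactly one unit of corank. Beyond that, a design must keep cube vertices out of the flats spanned by its signatures, which takes $\Theta(c\log D/\log c)$ channels. For linear models with nearly singular dynamics, the same count separates polynomial from exponential sample complexity.

**Limitations** First, the lower bounds are worst-case statements, and particular circuits may need fewer channels. Second, we do not determine the leading constant. At $c=2$, doing so amounts to finding the growth rate of acute subsets of the cube, the problem of Erdős & Füredi (1983). Third, Theorem 3.8 assumes a noiseless linear emission. Its polynomial factor is not optimized, and its estimator enumerates $2^K$ vertices. Finally, all results assume hard interventions.

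## A. Proofs of Theorem 3.4 and Corollary 3.5

**Step 1: Affine identification.** We use the following published result (Kivva et al., 2022; Balsells-Rodas et al., 2024, Theorem 3.5). If two continuous, injective, piecewise affine maps $f,\hat f$ send nondegenerate Gaussians on $\mathbb R^D$ to the same law, then $f(x)=\hat f(Mx+d)$ for some invertible $M$ and some $d$.

By Assumption 3.1, this applies to the initial states of a model and any competitor. Since $\hat f$ is injective, $(\hat x_0,\hat x_1)$ has the law of $(Mx_0+d,Mx_1+d)$ under every allowed input.

**Step 2: An equation for each row of $M$.** Compare the conditional laws of the next state. The covariances give $\hat Q=MQM^\top$. The means at rest give $\hat g(Mx+d)=Mg(x)+d$, which holds everywhere by continuity. For the input $ae_k$ with $a\ne0$, the means then give

$$M(P_kg(x)+ab_k)+d=\hat P_k(Mg(x)+d)+a\hat b_k.$$

Varying $a$ shows that $\hat B=MB$. Let $m^\top$ be row $i$ of $M$, and let $\sigma$ be the competitor's $i$-th signature. Row $i$ of the remaining identity reads

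$$m^\top(S_k-\sigma_kI)\,g(x)=\sigma_kd_i\qquad\text{for all }x\text{ and }k.\tag{2}$$

**Step 3: Sufficiency.** Let $Z\in\mathbb R^{D\times K}$ have rows $m_j(s_j-\sigma)^\top$. Its columns are $(S_k-\sigma_kI)m$, which lie in $N(g)$ by (2). Hence $\operatorname{rank}Z\le c$.

Let $J$ index the nonzero rows of $Z$. By $c$-separation, any $c+1$ or fewer of these rows are independent. Thus $|J|\le c$ and $\operatorname{rank}Z=|J|$. The columns of $Z$ therefore span all vectors supported on $J$, so $e_j\in N(g)$ for each $j\in J$. No coordinate of $g$ is constant, so $J$ is empty.

It follows that $m$ is supported on $\{j:s_j=\sigma\}$, which has at most one element. Hence $M$ is a scaled permutation matrix.

Moreover, $Z=0$ and (2) give $d_i=0$ for every latent that some channel targets. For any $u\in\mathbb R^K$, the mask of $\hat Bu=MBu$ is the correspondingly permuted mask of $Bu$. The map $x\mapsto Mx+d$ therefore carries one transition kernel to the other for every $u$. This proves the claim about joint stimulations.

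**Step 4: Necessity.** We use the following construction.

**Lemma A.1.** *In a linear model, let $m$ have at least two nonzero entries, and put $\sigma_k=1\{m^\top b_k\ne0\}$. If $m^\top(S_k-\sigma_kI)A=0$ for all $k$, the model is not identifiable.*

*Proof.* Choose $i$ with $m_i\ne0$, and let $M$ be the identity with row $i$ replaced by $m^\top$. This matrix is invertible and is not a scaled permutation. Set

$$\hat A=MAM^{-1},\quad\hat B=MB,\quad\hat Q=MQM^\top,\quad\hat f=f\circ M^{-1},\quad\hat x_0=Mx_0.$$

The new signatures are $\sigma$ in row $i$ and $s_j$ elsewhere. The hypothesis gives $MP_kA=\hat P_kMA$ for all $k$. Thus $Mx_t$ follows the new model in every experiment and produces the same observations. ∎

Suppose $S$ is not $c$-separating, and take $B=S$. If $s_i=s_j$ for some $i\ne j$, apply the lemma with $A=I$ and $m=e_i+e_j$.

Otherwise, there is a relation $\sum_jm_j(s_j-\sigma)=0$ whose support $J$ satisfies $2\le|J|\le c+1$. If $\sum_jm_j=0$, replace $\sigma$ by $0$, which preserves the relation. In either case $m^\top b_k=\sigma_k\sum_jm_j$, so $\sigma_k=1\{m^\top b_k\ne0\}$.

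Fix $i\in J$, and let $A_J$ be the identity with every row in $J$ replaced by $e_i^\top$. This matrix has corank $|J|-1\le c$ and no zero row. Also,

$$m^\top(S_k-\sigma_kI)A_J=\sum_jm_j(s_{jk}-\sigma_k)\,e_i^\top=0.$$

Lemma A.1 completes the proof of Theorem 3.4. ∎

**Proof of Corollary 3.5.** Cube vertices lie on a sphere, so no three are collinear. Distinct signatures are therefore $1$-separating.

Suppose a plane contains four vertices. Some projection onto two coordinates is injective on the plane, and it maps these vertices onto $\{0,1\}^2$. They form a parallelogram inscribed in a circle, hence a rectangle. Conversely, a right angle at $s_l$ means that $s_i-s_l$ and $s_j-s_l$ have disjoint supports. Then $s_i+s_j-s_l$ is a fourth vertex in their plane. This proves the characterization for $c=2$.

For the lower bound we use a standard argument for frameproof codes (Staddon et al., 2001). Split the channels into two halves. A signature that agrees with another signature on each half is the apex of a right angle. So each signature is unique on at least one half, which gives $D\le2\cdot2^{\lceil K/2\rceil}$.

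For the upper bound, Erdős & Füredi (1983) proved that $\{0,1\}^K$ contains $\lfloor\frac12(2/\sqrt3)^K\rfloor$ vertices with no right angle. Finally, $1/\log_2(2/\sqrt3)<4.82$. ∎

## B. Proof of Theorem 3.6(a)

We prove a quantitative form of $c$-separation, which is also needed in Appendix D.

**Lemma B.1.** *Let $K\ge200\kappa$. With probability at least $0.99$, a uniformly random design has distinct signatures and satisfies*

$$\Big\|\sum_j\lambda_j(s_j-\sigma)\Big\|_\infty\ge\frac{\|\lambda\|_\infty}{64D^2}\tag{3}$$

*for every $\sigma\in\{0,1\}^K$ and every $\lambda$ with at most $p$ nonzero entries, all in $\{j:s_j\ne\sigma\}$.*

**Step 1: One coefficient vector.** The Erdős–Littlewood–Offord inequality (Erdős, 1945) states the following. If at least $\ell$ entries of $\mu$ have magnitude at least $\theta$, and the $\xi_j$ are independent fair bits, then $\sum_j\mu_j\xi_j$ lies in any given open interval of length $\theta$ with probability at most $\binom{\ell}{\lfloor\ell/2\rfloor}2^{-\ell}$.

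For $\ell\ge3$, it follows that

$$\Pr\Big[\operatorname{dist}\Big(\sum_j\mu_js_{jk},\ \Big\{0,\sum_j\mu_j\Big\}\Big)<\frac\theta2\Big]\le\min\Big\{\frac34,\frac2{\sqrt\ell}\Big\}\le\ell^{-1/8}.\tag{4}$$

The last inequality uses $3/4$ for $\ell\le9$ and $2/\sqrt\ell$ for $\ell\ge9$. Say that $\mu$ *fails at scale $\theta$* if the event in (4) occurs for every $k$. This has probability at most $\ell^{-K/8}$.

**Step 2: Two nets.** Put $\theta_i=(4D)^{-i}$, and define two subsets of $[-1,1]^D$.

- $G_1$ consists of the vectors in $\theta_2\mathbb Z^D$ with at most $\sqrt p$ nonzero entries, at least three of which have magnitude at least $\theta_1$.
- $G_2$ consists of the vectors in $\theta_3\mathbb Z^D$ with at most $p$ nonzero entries, at least $\max\{3,\sqrt p\}$ of which have magnitude at least $\theta_2$.

There are at most $D(2/\theta_3+1)\le129D^4\le D^9$ choices for the position and value of one entry. Hence $|G_1|\le D^{9\sqrt p}$ and $|G_2|\le D^{9p}$.

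The probability that two signatures coincide, or that some $\mu\in G_i$ fails at scale $\theta_i$, is at most

$$D^22^{-K}+D^{9\sqrt p}\,3^{-K/8}+D^{9p}\,p^{-K/16}\le D^{-100}+D^{-16\sqrt p}+D^{-3.5p}<0.01.$$

Here we used $K\ge200p\ln D/\ln p\ge200\sqrt p\ln D$, together with $D\ge3$ and $p\ge2$. Assume from now on that none of these events occurs.

**Step 3: All coefficient vectors.** Normalize $\|\lambda\|_\infty=1$.

First suppose that at most two entries have magnitude at least $\theta_1$. After changing the sign of each coordinate with $\sigma_k=1$, the relevant vectors $s_j-\sigma$ are distinct nonzero binary vectors. Up to sign, the large entries contribute $z$ or $z+\alpha z'$ for two such vectors $z,z'$.

This contribution has sup norm at least $1/2$. Indeed, either some coordinate equals $1$, or the support of $z$ is strictly contained in that of $z'$. In the latter case, both $1+\alpha$ and $\alpha$ occur as coordinates. The other entries contribute at most $D\theta_1=1/4$, so (3) holds.

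Now suppose that at least three entries have magnitude at least $\theta_1$. Put $i=1$ if at most $\sqrt p$ entries have magnitude at least $\theta_2$, and put $i=2$ otherwise. Rounding $\lambda$ toward zero on the grid $\theta_{i+1}\mathbb Z$ gives a vector $\mu\in G_i$.

Since $\mu$ does not fail, some $k$ has $|\sum_j\mu_j(s_{jk}-\sigma_k)|\ge\theta_i/2$. Rounding changed this sum by at most $D\theta_{i+1}=\theta_i/4$. The left side of (3) is therefore at least $\theta_2/4=1/(64D^2)$. ∎

## C. Proofs of Theorems 3.6(b) and 3.7

For a set $R$ of channels, write $P_R=\prod_{k\in R}P_k$.

**Lemma C.1.** *Suppose that $K\le\kappa/8$ or that $2K+2\le p$. Then there are a set $J$ with $2\le|J|\le p$, a positive vector $w$ with $\min_jw_j\ge\|w\|/D$, and a unit vector $h$ supported on $J$, such that:*

*(i) $h^\top P_kw=0$ for $k=0,\dots,K$;*

*(ii) $|h_i|=1/2$ for some $i$;*

*(iii) if the signatures are distinct, then $|h^\top P_Rw|\ge\|w\|/(2D^2)$ for some $R$.*

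*When $2K+2\le p$, we may take $J=\{1,\dots,p\}$ and $w=\mathbf 1$.*

*Proof.* If $K\le\kappa/8$ and $p\ge\sqrt D$, then $K\le p/4$, and so $2K+2\le p$. It therefore suffices to treat the two cases below. In both we use the sets $R_j=\{k:s_{jk}=0\}$. The $l$-th diagonal entry of $P_{R_j}$ is $1\{s_l\le s_j\}$, where the order is coordinatewise.

**Case 1: $K\le\kappa/8$ and $p<\sqrt D$.** Put $\ell=\lfloor p/2\rfloor$, so that $\ell\ge p/3$ and $\ell+1\le p$. Then

$$\ln\binom D\ell\ge\ell\ln\frac D\ell\ge\frac p6\ln D>K\ln(\ell+1).$$

A sum of $\ell$ signatures lies in $\{0,\dots,\ell\}^K$, so two different $\ell$-sets of latents have the same sum. Their symmetric difference $J$ has even size at most $p$. It carries signs $\lambda_j=\pm1$ with $\sum_J\lambda_j=0$ and $\sum_J\lambda_js_j=0$.

Fix $i\in J$. Put $w_j=\sqrt{(|J|-1)/3}$ on $J\setminus\{i\}$ and $w_j=1$ elsewhere. Put $h_j=\lambda_j/(2w_j)$ on $J$. Then $\|h\|=1$, and (i) and (ii) hold.

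If $|J|=2$, then $\min_jw_j^2=1/3$ and $\|w\|^2\le D$. If $|J|\ge4$, then $\min_jw_j=1$ and $\|w\|\le D$. Both give the required bound on $w$.

For (iii), choose $j\in J$ whose signature is minimal within $J$. Then $h^\top P_{R_j}w=\lambda_j/2$, which suffices because $\|w\|\le D$.

**Case 2: $2K+2\le p$.** Take $J=\{1,\dots,p\}$ and $w=\mathbf 1$. The vectors in $\mathbb R^J$ satisfying (i) form a subspace $H$ of dimension at least $p-K-1\ge p/2\ge2$. Let $\Pi$ be its orthogonal projector. By the trace, some $i$ has $\|\Pi e_i\|^2\ge1/2$. Set

$$e=\frac{\Pi e_i}{\|\Pi e_i\|},\qquad\alpha=\frac1{2\|\Pi e_i\|},\qquad\beta=\sqrt{1-\alpha^2}.$$

Both $\alpha$ and $\beta$ are at least $1/2$. For every unit $v\in H$ orthogonal to $e$, the unit vector $h=\alpha e+\beta v$ satisfies (i) and (ii).

For (iii), consider the matrix $L=(1\{s_l\le s_j\})_{l,j\in J}$. With distinct signatures, it is unitriangular after reordering, so its singular values have product one. Each is at most $p$. The $(K+2)$-th largest, $\zeta$, therefore satisfies $1\le p^{K+1}\zeta^{p-K-1}$, which gives $\zeta\ge1/p$.

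Since $L-\Pi L$ has rank at most $K+1$, we have $\|\Pi L\|\ge1/p$. Hence some column $z$ of $L$ has $\|\Pi z\|\ge p^{-3/2}$. Choose $v$ along the component of $\Pi z$ orthogonal to $e$, with the sign that makes the two contributions to $h^\top z$ agree. If that component vanishes, take any $v$. Then

$$|h^\top z|\ge\tfrac12\|\Pi z\|\ge\frac1{2D^{3/2}}=\frac{\|w\|}{2D^2}.$$

As $z$ is the restriction to $J$ of some $P_{R_j}w$, this proves (iii). ∎

**Proof of Theorem 3.6(b).** Apply Lemma C.1 to the design of $B$, and put $m_j=h_jw_j$. Then $\sum_jm_j=0$ and $\sum_jm_js_j=0$. In particular, $m$ has at least two nonzero entries. The matrix $A_J$ of Appendix A satisfies $m^\top A_J=0$ and $m^\top S_kA_J=0$ for all $k$. Lemma A.1 therefore applies whatever the values of $m^\top b_k$. ∎

**Proof of Theorem 3.7 and Remark 3.9.**

**Step 1: The two models.** Take $J,w,h$ from Lemma C.1. Let $W$ be the space of vectors supported on $J$ and orthogonal to $w$. Its dimension is $|J|-1\le c$.

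Choose a symmetric $A$ with eigenvalues $\gamma_1,\dots,\gamma_D$ such that $Aw=w/2$ and $W$ is spanned by eigenvectors for the $|J|-1$ smallest eigenvalues. This choice depends only on $J$, $w$ and $\gamma$. Put

$$B=\operatorname{diag}(w)S,\qquad M=I-2hh^\top.$$

By (i), $Mw=w$ and $MB=B$. Both $A$ and $MAM$ have singular values $\gamma$ and send $w$ to $w/2$. Row $j$ of either matrix thus has norm at least $w_j/(2\|w\|)\ge1/(2D)$, so both models belong to $\mathcal L(\gamma)$.

By (ii), $M_{ii}=1/2$ and $|M_{ij}|=|h_j|\le\sqrt3/2$ for $j\ne i$. Since row $i$ is a unit vector, this proves (a).

**Step 2: One transition.** Multiply the second model's state by $M$. The two models then have the same emission, initial law, noise law and additive input. Their transition matrices in condition $k$ are $P_kA$ and $MP_kMA$.

Write $\gamma_*=\gamma_{D-c+1}$. By (i), every $P_kh$ lies in $W$, so $\|h^\top P_kA\|\le\gamma_*$ for $k=0,\dots,K$. Hence

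$$\|MP_kMA-P_kA\|\le\|MP_k(M-I)A\|+\|(M-I)P_kA\|\le4\gamma_*.$$

From state $x$, the KL divergence between the two next-state laws is at most $8\gamma_*^2\|x\|^2$.

**Step 3: Adaptive experiments.** Let $v_t$ be the expected squared norm, under the first model, of the state from which transition $t$ starts. The state after that transition has expected squared norm at most $v_t/2+2D+D$. A possible restart adds at most $D$. Thus $v_{t+1}\le v_t/2+4D$, and $v_t\le8D$ by induction.

The policy and the observation kernel are the same in both models. By the chain rule and data processing, the KL divergence between the two experimental records is at most $64D\gamma_*^2n$.

A test with both errors at most $1/4$ requires total variation at least $1/2$. By Pinsker's inequality, it requires KL divergence at least $1/2$. This proves (b).

**Step 4: The unseen intervention.** Since $B\ge0$, driving the channels in $R$ with positive amplitudes produces the mask $P_R$. We have

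$$(MP_RM-P_R)Aw=\tfrac12(M-I)P_Rw=-(h^\top P_Rw)\,h.$$

Part (c) now follows from (iii). ∎

## D. Proof of Theorem 3.8

Fix a design satisfying Lemma B.1. Write $\bar\gamma=\gamma_{D-c}$ and $\eta=1/(64D^{5/2})$. For the vectors $\lambda$ covered by that lemma, (3) gives

$$\Big\|\sum_j\lambda_j(s_j-\sigma)\Big\|\ge\eta\|\lambda\|.\tag{5}$$

**Step 1: Approximate latents are close to true ones.** Fix $m\in\mathbb R^D$ and a vertex $\sigma$. Let $Z$ have rows $m_j(s_j-\sigma)^\top$, and put $V=\{j:s_j\ne\sigma\}$ and $r=\|A^\top Z\|_F$. We claim that

$$\|m_V\|\le2^{14}D^7\sqrt K\,r/\bar\gamma.\tag{6}$$

Projecting the columns of $Z$ onto the $c$ weakest left singular vectors of $A$ changes $Z$ by at most $r/\bar\gamma$ in Frobenius norm. So the $(c+1)$-th singular value of $Z$ is at most $r/\bar\gamma$.

Let $\mu$ be the $(c+1)$-th largest value of $|m_j|$ over $V$, or zero if $|V|\le c$. When $|V|>c$, (5) shows that the rows of $Z$ for the $c+1$ largest values have least singular value at least $\eta\mu$. In either case, $\mu\le r/(\eta\bar\gamma)$.

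Let $T\subseteq V$ index the $\min\{c,|V|\}$ largest values, and let $Z_T$ be $Z$ with all other rows set to zero. Since $\|A\|\le1$,

$$\|A^\top Z_T\|_F\le r+\sqrt{DK}\,\mu\le\frac{2\sqrt{DK}\,r}{\eta\bar\gamma}.$$

On the other hand, row $l$ of $A^\top Z_T$ is $\sum_{j\in T}A_{jl}m_j(s_j-\sigma)^\top$. Applying (5) to each row gives

$$\|A^\top Z_T\|_F^2\ge\eta^2\sum_{j\in T}m_j^2\|a_j\|^2\ge\frac{\eta^2}{4D^2}\|m_V\|_\infty^2.$$

These two inequalities, together with $\|m_V\|\le\sqrt D\|m_V\|_\infty$, prove (6).

**Step 2: Regression error.** Under the substitution $m=F^\top q$, the ratio in (1) equals the same ratio computed from the latent states. We may therefore assume $F=I$.

Let $n_0=n/(K+1)$ be the number of trials per condition. We use the standard bound that the singular values of an $N\times D$ standard Gaussian matrix lie within $C(\sqrt D+s)$ of $\sqrt N$, except with probability $2e^{-s^2}$ (Vershynin, 2018, Theorem 4.6.1).

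Given the centered regressor matrix $X$, the error $\hat H_k-P_kA$ has the law of $G(X^\top X)^{-1/2}$, where $G$ is a $D\times D$ standard Gaussian matrix. A union bound shows that, with probability at least $0.9$,

$$\tfrac12I\preceq\hat\Sigma\preceq2I,\qquad\max_k\|\hat H_k-P_kA\|\le\Delta:=C\sqrt{\frac{D+\ln K}{n_0}}.$$

**Step 3: The selected vertices.** We have

$$(P_kA-(1-\sigma_k)A)^\top m=-A^\top(S_k-\sigma_kI)m.$$

With Euclidean norms in place of $\|\cdot\|_{\hat\Sigma}$, the numerator in (1) therefore differs from $r$ by at most $2\sqrt K\Delta\|m\|$. Changing back to $\|\cdot\|_{\hat\Sigma}$ changes the ratio by a factor of at most two.

Each true pair $(m,\sigma)=(e_j,s_j)$ has $r=0$, so each signature scores at most $4\sqrt K\Delta$. There are $D$ distinct signatures, so the same bound holds for all $D$ selected vertices. Their minimizers thus have $r\le10\sqrt K\Delta\|m\|$. By (6) and the assumed sample size,

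$$\|m_V\|\le10\cdot2^{14}D^7K\Delta\|m\|/\bar\gamma\le\delta\|m\|.$$

Since $\delta<1$, the set $V$ cannot contain every latent. Each selected vertex is therefore a signature $s_j$, and its minimizer lies within angle $\arcsin\delta$ of the $j$-th axis. The selected vertices are distinct, so all $D$ signatures and latents are recovered. ∎
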